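# Scan Clustering: A Direct Approach

Claude

*Autonomous unpublished manuscript*

We give a one-paragraph proof of the shaving theorem of Perone Pacifico, Genovese, Verdinelli and Wasserman. For separated clusters and a kernel whose support contains the origin, it turns familywise control for the smoothed density into false discovery control for the true density. We also prove a version of their Gaussian approximation, for the same kernels and diagonal bandwidths, without any Hungarian construction. Our rate, $(\log n)^{d+3}/\sqrt n$, improves on theirs for $d\ge3$ and is weaker by a factor $(\log n)^3$ for $d=1,2$.

## 1 Introduction

A map of galaxies or of disease cases will show some clumping by chance alone. Scan statistics assess such clumps by counting events in a moving window (Glaz, Naus and Wallenstein 2001). But a window also spreads each true cluster into its surroundings, where it can produce false discoveries.

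Let $X_1,\dots,X_n$ be an IID sample from a density $f$ that vanishes outside a compact set $S\subset\mathbb R^d$. Write $\lambda$ for Lebesgue measure and $\overline\nu_0=1/\lambda(S)$. The *clusters* make up the set $S_1=\{s:f(s)>\overline\nu_0\}$, and the null set is $S_0=S\setminus S_1$.

Perone Pacifico, Genovese, Verdinelli and Wasserman (2004), henceforth PGVW, look for $S_1$ with a kernel density estimator. They remove the effect of smoothing by *shaving* the rejection region. We take their Theorem 5, which validates this method, as their main result. Their Theorem 6 uses it to combine bandwidths. Their Theorem 1 supplies a Gaussian approximation for the test statistic, and rests on strong approximations quoted from Massart (1989).

We prove the shaving theorem in full, dropping the assumptions that the support of the kernel is compact, connected and symmetric. We keep only the requirement that it contain the origin, which PGVW use tacitly and without which the theorem is false. The bandwidth result follows, and its power bound holds for every sample. We also give a direct proof of the Gaussian approximation. This proof yields more than their Theorem 1 when $d\ge3$, but it does not reach their powers of $\log n$ when $d\le2$.

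## 2 The Test Statistic

For a probability density $\varphi$ and a positive definite bandwidth matrix $H$, put $K_H(s)=\varphi(H^{-1}s)/\det H$ and

$$\widehat f_H(s)=\frac1n\sum_{i=1}^nK_H(s-X_i),\qquad f_H(s)=\mathbb E\widehat f_H(s)=\int K_H(z)f(s-z)\,dz. \tag{1}$$

Let $F$ be the CDF of $f$. The next theorem is proved in Section 6. Sections 3 to 5 do not depend on it.

**Theorem 1** *Suppose that $\varphi=b_1\Psi_1-b_2\Psi_2$, where $b_1,b_2>0$ and $\Psi_1,\Psi_2$ are CDFs on $\mathbb R^d$. Let $\mathcal H_n$ be the set of diagonal bandwidth matrices with $\det H\ge c_n>0$, and let $\delta\in[0,1]$. On an extension of the probability space there are centered Gaussian processes $A_n$ with covariance*

$$\mathbb C(A_n(s,H),A_n(r,L))=(\det H\det L)^\delta\Big(\int K_H(s-x)K_L(r-x)\,dF(x)-f_H(s)f_L(r)\Big) \tag{2}$$

*such that, almost surely,*

$$\sup_{s\in\mathbb R^d,\,H\in\mathcal H_n}\Big|(\det H)^\delta\sqrt n\big(\widehat f_H(s)-f_H(s)\big)-A_n(s,H)\Big|=O\Big(\frac{(\log n)^{d+3}}{\sqrt n\;c_n^{1-\delta}}\Big). \tag{3}$$

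**Remark 1.** In place of $(\log n)^{d+3}/\sqrt n$, PGVW state $(\log n)^{3/2}n^{-1/(2d+2)}$ for $d\ge3$ and $(\log n)^d/\sqrt n$ for $d\le2$. The univariate rate is that of Komlós, Major and Tusnády (1975). The bivariate rate was proved by Tusnády (1977) for the uniform law, and we know of no proof for a general density. For empirical CDFs of arbitrary laws, Borisov (1982) obtained $n^{-1/(4d-2)}$, and Dedecker, Merlevède and Rio (2014) obtained $n^{-1/6}$, both up to logarithms. Cattaneo, Masini and Underwood (2026, Appendix E) survey the subject. □

## 3 False Discovery Control

The false discovery proportion of a set $R$ is $\Gamma(R)=\lambda(R\cap S_0)/\lambda(R)$, with $0/0=0$. Fix $\alpha,\gamma\in(0,1)$. We seek a random set whose false discovery proportion exceeds $\gamma$ with probability at most $\alpha$.

Following van der Laan, Dudoit and Pollard (2004), an *augmentation* of $R$ is any set

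$$\mathrm{aug}_\gamma(R)=R\cup A,\qquad A\cap R=\emptyset,\qquad\lambda(A)\le\gamma\,\lambda(R\cup A), \tag{4}$$

where $A$ is empty if $R$ is.

## 4 Bias Correction

A test based on $\widehat f_H$ concerns the smoothed null set $S_{0,H}=\{s\in S:f_H(s)\le\overline\nu_0\}$. As in PGVW, we start from a random set $R_H\subset S$ satisfying

$$\mathbb P(R_H\cap S_{0,H}\ne\emptyset)\le\alpha. \tag{5}$$

Let $C_H$ be the support of $K_H$, and write $S_1\oplus C_H=\{s+z:s\in S_1,\ z\in C_H\}$. The shaved region is

$$\mathrm{sh}(R_H)=\{s:\ s+C_H\subset R_H\}.$$

The separation condition of PGVW is

$$s+C_H\not\subset S_1\oplus C_H\qquad\text{for all }s\in(S_1\oplus C_H)\setminus S_1. \tag{6}$$

**Theorem 2** (PGVW, Theorem 5) *If $0\in C_H$ and (5) and (6) hold, then*

$$\mathbb P\big(\mathrm{sh}(R_H)\cap S_0\ne\emptyset\big)\le\alpha\qquad\text{and}\qquad\mathbb P\big(\Gamma(\mathrm{aug}_\gamma(\mathrm{sh}(R_H)))>\gamma\big)\le\alpha.$$

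**Proof:** Suppose that some $s\in S_0$ survives shaving, so that $s+C_H\subset R_H$. Pick $y\in s+C_H$ outside $S_1\oplus C_H$: take $y=s$ if possible, and use (6) otherwise. Then $y-C_H$ misses $S_1$, so $f_H(y)$, which is an average of $f$ over $y-C_H$, is at most $\overline\nu_0$. Thus $y\in R_H\cap S_{0,H}$, and such a point exists with probability at most $\alpha$. If no point of $S_0$ survives, all false discoveries lie in the added set $A$, and (4) gives $\Gamma\le\gamma$. ■

**Remark 2.** The point $y$ also appears in one case of the original proof. Evaluating $f_H$ there finishes the argument at once. This removes the chain of set relations (39)–(42) in PGVW, the duality between Minkowski sums and differences, and the use of symmetry. □

**Remark 3.** PGVW rely on $0\in C_H$ when they infer $s\notin\mathrm{sh}(R_H)$ from $s\notin R_H$. To see that it cannot be omitted, let $K_H$ be uniform on the planar annulus $C_H=\{4\le|z|\le5\}$. Let $f$ be the equal mixture of the uniform densities on $S_1=\{8\le|s|\le9\}$ and on a large centered disc $S$. Then $S_1\oplus C_H=\{3\le|s|\le14\}$, and a radial step of length 5 verifies (6). If the disc is large enough, then $f_H>\overline\nu_0$ on $C_H$, so $R_H=C_H$ satisfies (5). Yet the null point $0$ always survives shaving. □

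## 5 Power and Bandwidth Selection

Consider $m$ bandwidths, each with a rejection region $R_H$. Let $\Delta$ be any augmentation of $\bigcup_H\mathrm{sh}(R_H)$. Define the power $\pi(R)=\lambda(R\cap S_1)/\lambda(S)$, and let $\pi^*=\max_H\pi(\mathrm{aug}_\gamma(\mathrm{sh}(R_H)))$.

**Theorem 3** *Suppose that every bandwidth satisfies the hypotheses of Theorem 2 at level $\alpha/m$. Then $\mathbb P(\Gamma(\Delta)>\gamma)\le\alpha$, and $\pi(\Delta)\ge\pi^*-\gamma/(1-\gamma)$ for every sample.*

**Proof:** With probability at least $1-\alpha$ no shaved region meets $S_0$, and then $\Gamma(\Delta)\le\gamma$ by (4). Next, $\Delta$ contains all of $\mathrm{aug}_\gamma(\mathrm{sh}(R_H))$ except possibly its added set. By (4), that set has measure at most $\frac{\gamma}{1-\gamma}\lambda(\mathrm{sh}(R_H))\le\frac{\gamma}{1-\gamma}\lambda(S)$. ■

**Remark 4.** Theorem 6 of PGVW asserts the power bound with probability at least $1-\alpha$. Its error bound is printed as $<\alpha$, but its proof, like ours, gives $\le\alpha$. □

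## 6 Theoretical Background

We quote two general results, neither of which concerns Gaussian approximation. Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_p$ the $L^p$ norm. Symmetric matrices are compared in the positive semidefinite order.

*The superposition principle* (Ambrosio, Gigli and Savaré 2008, Theorem 8.2.1). Let $(\mu_a)_{0\le a\le1}$ be a weakly continuous family of probability laws on $\mathbb R^q$. Suppose that $\partial_a\mu_a+\operatorname{div}(v_a\mu_a)=0$ in the sense of distributions, for a Borel field $v$ with $\int_0^1\!\int|v_a|^2\,d\mu_a\,da<\infty$. Then there is a random absolutely continuous path $Z$ with $Z_a\sim\mu_a$ for every $a$ and $Z_a'=v_a(Z_a)$ for almost every $a$.

*The matrix Chernoff bound* (Tropp 2012, Lemmas 3.4 and 5.8). If $P_j$ are independent $q\times q$ matrices with $0\le P_j\le I$ and $\sum_j\mathbb EP_j\le\mu I$, then $\mathbb E\exp\|\sum_jP_j\|\le q\,e^{(e-1)\mu}$.

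### 6.1 Coupling Bounded Vectors

The plan is to interpolate between a sum and a Gaussian vector, find a velocity that produces the interpolation, and integrate it. This strategy comes from Otto and Villani (2000), and was combined with Stein's method by Ledoux, Nourdin and Peccati (2015) and Bonis (2020). The closest results we know are the Euclidean bounds for bounded summands of Zhai (2018) and Eldan, Mikulincer and Zhai (2020), and the coordinatewise coupling of Ruan (2026). Here we need high moments in every direction, with no condition on the covariance.

**Lemma 1** *Let $T=\xi_1+\dots+\xi_n$, where $n\ge2$ and the $\xi_i$ are IID centered vectors in $\mathbb R^q$ with $|\xi_i|\le1$. Let $V$ be the covariance of $T$ and let $p\ge\max(2,\log q)$. There is a coupling of $T$ with $G\sim N(0,V)$ such that*

$$\|\langle u,T-G\rangle\|_p\le c\,p\,(\log n)^2\,|u|\qquad\text{for all }u\in\mathbb R^q,$$

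*where $c$ is an absolute constant.*

**Proof:** For $a\in[0,1]$ set

$$Q=\tfrac13(1-a^2)V+pI,\qquad Y=Y_a=aT+G_1+G_2+G_3,$$

where $G_1,G_2,G_3\sim N(0,Q)$. Let $\eta_1,\dots,\eta_n$ be copies of $\xi_1$, and let $r,r'$ be uniform on $[0,1]$. Take the $\xi_i,\eta_i,G_j,r,r'$ all independent. Put $h_i=r\eta_i-\xi_i$ and $k_i=ar'h_i$.

*The velocity.* Let $g$ be smooth with compact support, and write $\partial_h$ for the derivative along $h$. Then

$$\frac d{da}\mathbb Eg(Y)=\sum_i\mathbb E\big[\partial_{\xi_i}g(Y)-a\,\partial^2_{\eta_i}g(Y)\big].$$

Since $\xi_i$ is centered and independent of $Y-a\xi_i$, the fundamental theorem of calculus gives

$$\mathbb E\,\partial_{\xi_i}g(Y)=a\,\mathbb E\,\partial^2_{\xi_i}g(Y-a\xi_i+ra\xi_i)=a\,\mathbb E\,\partial^2_{\eta_i}g(Y+ah_i).$$

A second application yields

$$\frac d{da}\mathbb Eg(Y)=a^2\sum_i\mathbb E\,\partial_{h_i}\partial^2_{\eta_i}g(Y+k_i). \tag{7}$$

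We remove the shift and two derivatives, using one Gaussian vector for each. For fixed $k,h,\eta$ and smooth compactly supported $\psi$,

$$\begin{aligned}
\mathbb E\,\psi(G_1+k)&=\mathbb E\big[\psi(G_1)L_k\big],& L_k&=\exp\big(\langle Q^{-1}k,G_1\rangle-\tfrac12\langle Q^{-1}k,k\rangle\big),\\
\mathbb E\,\partial_h\psi(G_2)&=\mathbb E\big[\psi(G_2)\langle Q^{-1}h,G_2\rangle\big],\\
\mathbb E\,\partial_\eta^2\psi(G_3)&=\mathbb E\langle\nabla\psi(G_3),N_\eta G_3\rangle,& N_\eta&=2\int_0^\infty e^{-tQ}\eta\eta^{\mathsf T}e^{-tQ}\,dt.
\end{aligned}$$

The first identity is a change of variables and the second is integration by parts. In the third, integration by parts turns the right side into $\mathbb E\operatorname{tr}(N_\eta Q\nabla^2\psi(G_3))$. This equals the left side because the Hessian is symmetric and

$$N_\eta Q+QN_\eta=2\eta\eta^{\mathsf T}. \tag{8}$$

Applying the three identities conditionally in (7), we obtain

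$$\frac d{da}\mathbb Eg(Y_a)=\mathbb E\langle\nabla g(Y_a),\beta_a\rangle,\qquad\beta_a=a^2\sum_iL_{k_i}\langle Q^{-1}h_i,G_2\rangle N_{\eta_i}G_3. \tag{9}$$

*Its size.* Let $M=V+pI$, and let $\kappa$ be the least number such that $\sum_i(\xi_i\xi_i^{\mathsf T}+\eta_i\eta_i^{\mathsf T})\le\kappa M$. Apply the Chernoff bound, with $\mu=2p$, to the matrices $pM^{-1/2}\xi_i\xi_i^{\mathsf T}M^{-1/2}$ and their counterparts for $\eta_i$. It gives $\mathbb Ee^{p\kappa}\le e^{5p}$, so $\|\kappa\|_p\le e^5$.

Put $\theta=(1-a+1/n)/4$. Since $V\le nI$,

$$Q\ge\tfrac13(1-a)V+\tfrac1{2n}V+\tfrac p2I\ge\theta M.$$

It follows that

$$\sum_i\eta_i\eta_i^{\mathsf T}\le\frac\kappa\theta\,Q,\qquad\sum_ih_ih_i^{\mathsf T}\le\frac{2\kappa}\theta\,Q. \tag{10}$$

Fix a unit vector $u$. Then $\langle u,\beta_a\rangle=2a^2\int_0^\infty J_t\,dt$, where

$$J_t=\sum_iw_iz_iL_{k_i}\langle Q^{-1}h_i,G_2\rangle,\qquad w_i=\langle u,e^{-tQ}\eta_i\rangle,\qquad z_i=\langle e^{-tQ}\eta_i,G_3\rangle.$$

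Write $\omega(t)=\|Qe^{-2tQ}\|$. The first bound in (10) gives $\sum_iw_i^2\le\kappa\omega(t)/\theta$. The second shows that, given everything except $G_2$, the variable $J_t$ is centered normal with variance at most $(2\kappa/\theta)\sum_iw_i^2z_i^2L_{k_i}^2$.

Now condition only on the $\xi_i,\eta_i,r,r'$. A standard normal variable has $L^p$ norm at most $\sqrt p$, and $|k_i|\le2$. So $z_i$ and $L_{k_i}$ are independent, with conditional norms

$$\|z_i\|_p\le\sqrt{p\,\omega(t)},\qquad\|L_{k_i}\|_p=\exp\big(\tfrac{p-1}2\langle Q^{-1}k_i,k_i\rangle\big)\le e^2.$$

By Minkowski's inequality in $L^{p/2}$, the square of the conditional $L^p$ norm of $J_t$ is at most

$$p\cdot\frac{2\kappa}\theta\cdot\frac{\kappa\,\omega(t)}\theta\cdot p\,\omega(t)\cdot e^4.$$

Unconditionally, therefore, $\|J_t\|_p\le\sqrt2\,e^7p\,\omega(t)/\theta$.

The eigenvalues of $Q$ lie in $[p,p+n]$. Thus $\omega(t)\le\min(p+n,1/t)$ for all $t>0$, and $\omega(t)\le pe^{-2pt}$ for $t\ge1/p$. Hence $\int_0^\infty\omega(t)\,dt\le2+\log(1+n)$. Since also $\int_0^1da/\theta=4\log(1+n)$,

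$$\int_0^1\|\langle u,\beta_a\rangle\|_p\,da\le c'p\,(\log n)^2 \tag{11}$$

for an absolute constant $c'$.

*The coupling.* Let $v_a(y)$ be a jointly Borel version of $\mathbb E(\beta_a\mid Y_a=y)$. By (9), the laws of $Y_a$ solve the continuity equation with this field. Because $\theta\ge1/(4n)$, the estimates above bound $\mathbb E|v_a(Y_a)|^2$ uniformly in $a$. Let $Z$ be the path given by the superposition principle. By the inequalities of Minkowski and Jensen, $\|\langle u,Z_1-Z_0\rangle\|_p$ is at most the left side of (11).

Finally, $Z_1$ has the law of $T$ plus an independent $N(0,3pI)$ vector, and $Z_0$ has the law of $G$ plus such a vector. Glue these two representations to $(Z_0,Z_1)$ by conditional distributions. Each noise vector adds at most $\sqrt3\,p$ to the bound, and the coupling does not depend on $u$. ■

**Remark 5.** The third Gaussian identity also holds with $\eta\eta^{\mathsf T}Q^{-1}$ in place of $N_\eta$. In an eigenbasis of $Q$, that choice divides each entry of $\eta\eta^{\mathsf T}$ by the eigenvalue of its column, which may be small. The matrix $N_\eta$ divides by the mean of the row and column eigenvalues, and this is why only logarithms are lost. The Lyapunov equation (8) is familiar from optimal transport between Gaussian laws (Takatsu 2011). □

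### 6.2 Proof of Theorem 1

Let $\widehat F_n$ be the empirical CDF and let $U_n=\sqrt n(\widehat F_n-F)$. To apply Lemma 1 we decompose orthants into dyadic boxes, a standard device in discrepancy theory (see Matoušek, Nikolov and Talwar 2020).

**Lemma 2** *Suppose that $F$ has continuous marginals and $n\ge2$. The sample can be coupled with a measurable centered Gaussian process $B_n$, having the same covariance as $U_n$, so that*

$$\mathbb P\Big(\sup_s|U_n(s)-B_n(s)|>c(d)\frac{(\log n)^{d+3}}{\sqrt n}\Big)\le\frac{c(d)}{n^2},$$

*where $c(d)$ depends only on $d$.*

**Proof:** Applying each marginal CDF to its coordinate, we may assume that the marginals are uniform on $(0,1]$. Implied constants below depend only on $d$. Let $\mathcal G_k$ be the grid of mesh $2^{-k}$ in $[0,1]^d$, and let $\rho_ks$ be $s$ rounded down to $\mathcal G_k$. Put $\ell=\lceil4\log_2n\rceil$ and $D=(\ell+1)^d$.

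Consider all products of $d$ dyadic intervals $(j2^{-k},(j+1)2^{-k}]\subset(0,1]$, where $k\in\{0,\dots,\ell\}$ may vary between factors. There are $q\le2^{(\ell+1)d}$ such boxes. Each point of $(0,1]^d$ lies in $D$ of them. For $s\in\mathcal G_\ell$, binary expansion writes $(0,s]$ as a disjoint union of at most $D$ of them.

Let $\chi(x)\in\{0,1\}^q$ mark the boxes containing $x$, and let $u_s\in\{0,1\}^q$ mark those in this union. With $\xi_i=(\chi(X_i)-\mathbb E\chi(X_i))/(2\sqrt D)$ and $T=\sum_i\xi_i$,

$$|\xi_i|\le1,\qquad|u_s|\le\sqrt D,\qquad U_n(s)=2\sqrt{D/n}\,\langle u_s,T\rangle.$$

Apply Lemma 1 with $p=(\ell+1)d+2\log n$, and set $B_n(s)=2\sqrt{D/n}\,\langle u_s,G\rangle$ on $\mathcal G_\ell$. By Markov's inequality, except with probability at most $|\mathcal G_\ell|e^{-p}\le n^{-2}$,

$$\max_{s\in\mathcal G_\ell}|U_n(s)-B_n(s)|\le\frac{2ec\,Dp\,(\log n)^2}{\sqrt n}=O\Big(\frac{(\log n)^{d+3}}{\sqrt n}\Big).$$

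It remains to leave the grid. Extend $B_n$ to $\bigcup_k\mathcal G_k$ by its conditional Gaussian law. For each $k$ there are at most $2^{(k+2)d}$ increments $B_n(\rho_{k+1}s)-B_n(\rho_ks)$, each with variance at most $d2^{-k}$. The probability that one of them exceeds $2^{-k/4}$ in absolute value, for some $k\ge\ell$, is at most

$$\sum_{k\ge\ell}2^{(k+2)d+1}\exp\big(-2^{k/2}/(2d)\big)=O(n^{-2}).$$

By Borel–Cantelli, $B_n(\rho_ks)$ converges uniformly in $s$, almost surely. The limit defines $B_n(s)$, which has the required covariance because $F$ is continuous. Outside the event just bounded, $|B_n(s)-B_n(\rho_\ell s)|\le7/n$ for all $s$.

Except with probability at most $dn^22^{-\ell}\le dn^{-2}$, no two observations fall in the same dyadic interval of length $2^{-\ell}$ in any coordinate. In that case $|U_n(s)-U_n(\rho_\ell s)|\le d/\sqrt n$ for all $s$. Adding the three errors proves the lemma. ■

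The last step is the integration by parts used by PGVW. We write the kernel as a mixture of orthant indicators, which makes a separate covariance calculation unnecessary.

**Proof of Theorem 1:** Let $\tau_H$ be the image of the signed measure $b_1\,d\Psi_1-b_2\,d\Psi_2$ under $y\mapsto Hy$. Its total variation is at most $b_1+b_2$. Since $H$ is diagonal with positive entries, $\varphi(H^{-1}(s-x))=\int\mathbf 1\{x\le s-y\}\,d\tau_H(y)$. Therefore

$$(\det H)^\delta\sqrt n\big(\widehat f_H(s)-f_H(s)\big)=(\det H)^{\delta-1}\int U_n(s-y)\,d\tau_H(y). \tag{12}$$

Construct all the $B_n$ of Lemma 2 on one space, conditionally independently given the observations. Define $A_n(s,H)$ by putting $B_n$ for $U_n$ on the right of (12). This process is centered and Gaussian. Since $B_n$ and $U_n$ have the same covariance, Fubini's theorem shows that $A_n$ has the covariance of the left side of (12), which is (2). The supremum in (3) is at most

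$$(b_1+b_2)\,c_n^{\delta-1}\sup_s|U_n(s)-B_n(s)|,$$

so Lemma 2 and Borel–Cantelli finish the proof. ■

## 7 Discussion

Under the hypotheses of Theorem 2, the window around each null point contains a point that is still null after smoothing. Rejecting the whole window therefore forces an error that (5) already controls.

Theorem 1 treats all dimensions and all densities by one argument, at the price of extra logarithms. We do not know whether the exponent $d+3$ can be lowered to $d$ for every density when $d\ge2$. For $d=2$, this would give the rate stated by PGVW.
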